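# VERIFICATION ASYMMETRY FROM A SINGLE RECTANGLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transport coupling can be hard to certify and easy to refute. The main theorem of *Verification Asymmetry in Optimal Transport* (Anonymous, 2026) shows this for the even and odd vertices of the $d$-dimensional cube: certifying an optimal coupling takes a block containing all $d$ coordinates, whereas four edges refute any suboptimal coupling of full support. We give a direct proof of the full statement. Coordinate flips establish the first half. One fixed $2\times2$ submatrix of the cost establishes the second, for all candidates and all $d\ge3$ at once, with no optimality criterion. Separately, we replace the rectangle decomposition behind that paper's general four-cycle theorem by a single expectation. This raises the guaranteed margin from half the optimality gap to the whole gap, which is the best possible constant, and requires only one row of the candidate to be positive.

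## 1 INTRODUCTION

A proposed solution to an optimal transport (OT) problem can be checked in two ways. A lower bound close to its cost certifies it, and a cheaper rearrangement of its mass refutes it. Anonymous (2026), hereafter *the source paper*, proves that on a parity instance certificates need width growing with the dimension, while refutations keep constant size.

That proof obtains its refutations from either of two theorems about arbitrary cost matrices. One characterizes when a full-support coupling can be optimal. The other expands the difference between the candidate and an optimum in a basis of rectangles. Since the separation concerns one explicit family, it is natural to ask:

*Can the refutation be written down before the candidate is seen?*

It can, and doing so removes both general theorems from the proof. Section 5 credits the ingredients and reviews earlier work.

**Two contributions. (1) A direct proof of the separation.** We prove Theorem 3 of the source paper at full strength and with no auxiliary lemma. Its negative half reduces to $4+4<12+12$.

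**(2) A shorter and sharper argument for general costs.** The gap of any candidate is the expected margin of a random rectangle. This identity strengthens Theorem 10 of the source paper. It is not used in (1).

## 2 PROBLEM SETUP AND VERIFICATION PROFILE

We use the source paper's definitions. Let $\mu=\sum_{i=1}^n a_i\delta_{x_i}$ and $\nu=\sum_{j=1}^m b_j\delta_{y_j}$ be probability measures on $\mathbb R^d$ with positive weights. A *candidate* is a nonnegative matrix $\widehat\gamma$ with row sums $a$ and column sums $b$. It has *full support* if all its entries are positive. Given a cost matrix $C$, write $U(\widehat\gamma)=\langle C,\widehat\gamma\rangle$, and let $P^*$ be the minimum of $U$ over candidates. When $C_{ij}=\|x_i-y_j\|^2$, this minimum is $W_2^2(\mu,\nu)$.

A certificate in the *coordinate-block grammar* is a partition $\mathcal P$ of $\{1,\dots,d\}$. Its *width* is the size of its largest block, and its value is

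$$L_{\mathcal P}=\sum_{S\in\mathcal P}W_2^2\big((P_S)_\#\mu,\,(P_S)_\#\nu\big),\tag{1}$$

where $P_S$ is the projection onto the coordinates in $S$.

**Definition 1** (Positive verification width). $w_\varepsilon^+(\widehat\gamma)$ is the least width of a partition with $U(\widehat\gamma)-L_{\mathcal P}\le\varepsilon$.

A *transport cycle* is a cycle in the complete bipartite graph on sources and targets. To *replay* it is to add and subtract a mass $t>0$ alternately along its edges. This preserves row and column sums. The replay is *feasible* if no entry becomes negative.

**Definition 2** (Negative refutation size). $\ell_0^-(\widehat\gamma)$ is the least number of edges in a transport cycle with a feasible replay that strictly lowers the cost.

In both definitions, a minimum over the empty set is $+\infty$.

## 3 THE MAIN SEPARATION

Let

$$V^\pm=\Big\{x\in\{-1,1\}^d:\ \prod_{r=1}^d x_r=\pm1\Big\},$$

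and let $\mu_d^\pm$ be uniform on $V^\pm$. The *parity instance* transports $\mu_d^+$ to $\mu_d^-$ at squared Euclidean cost.

**Theorem 3** (Sharp separation; Anonymous, 2026, Theorem 3). *Let $d\ge3$ and $0\le\varepsilon<4$. For the parity instance and the coordinate-block grammar:*

1. *$w_\varepsilon^+(\widehat\gamma)=d$ whenever $\widehat\gamma$ is optimal;*
2. *$\ell_0^-(\widehat\gamma)=4$ whenever $\widehat\gamma$ has full support.*

Flipping a coordinate turns $\mu_d^+$ into $\mu_d^-$, and a block that omits this coordinate cannot detect the flip. For the second part, the first three coordinates already contain the cost submatrix

$$\begin{pmatrix}4&12\\12&4\end{pmatrix}.$$

A full-support candidate puts mass on both entries equal to 12, so moving mass from them to the diagonal improves it. Appendix A.1 gives the complete proof.

The source paper also assumes in part 2 that the candidate is suboptimal. Here suboptimality is a consequence. The proof uses the positivity of just two entries, which are the same for every candidate.

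## 4 LOCAL REFUTATION COMPLEXITY

For an arbitrary cost matrix, an improving rectangle can be found by averaging. Set

$$\chi_{ikj\ell}=C_{ij}+C_{k\ell}-C_{i\ell}-C_{kj}.\tag{2}$$

This vanishes if $i=k$ or $j=\ell$. Otherwise it is the *unit margin* of a four-cycle: subtracting $t$ at $(i,j)$ and $(k,\ell)$ and adding $t$ at $(i,\ell)$ and $(k,j)$ lowers the cost by $t\chi_{ikj\ell}$.

**Theorem 4** (A four-cycle captures the whole gap). *Let $C$ be any real cost matrix, let $\widehat\gamma$ be a candidate with $\Delta:=U(\widehat\gamma)-P^*>0$, and fix a row $k$. There are $i\ne k$ and $j\ne\ell$ with $\widehat\gamma_{ij}>0$ and*

$$\chi_{ikj\ell}\ \ge\ \frac{\Delta}{1-a_k}\ >\ \Delta.\tag{3}$$

*If row $k$ of $\widehat\gamma$ has no zero entry, this four-cycle has a feasible replay with $t=\min\{\widehat\gamma_{ij},\widehat\gamma_{k\ell}\}>0$, which lowers the cost by at least $t\Delta/(1-a_k)$.*

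Pick a random source, one destination for it under the candidate, and another under an optimal plan. Complete the rectangle with row $k$. The two costs in that row cancel in expectation, leaving exactly $\Delta$.

Theorem 10 of the source paper assumes full support and guarantees margin $\Delta/2$, so it follows from Theorem 4. The next example shows that the improvement cannot be pushed further in general.

**Proposition 5** (Sharpness). *For every $N\ge2$, there is a squared-Euclidean instance with $N$ equally weighted points on each side in which all unit margins are at most $N$, while full-support candidates have gaps arbitrarily close to $N-1$.*

For these weights, the factor $1/(1-a_k)=N/(N-1)$ in (3) is therefore optimal. Letting $N$ grow shows that no absolute constant $c>1$ can guarantee a margin of $c\Delta$.

## 5 RELATED WORK

**Verification profiles and parity.** The definitions, the parity instance, and the statement of Theorem 3 are due to Anonymous (2026), whose proof is the only earlier one we know. Our part 1 follows its outline. We only replace its identification of the projected measures by a second use of the coordinate flip. The agreement of the two parity classes on proper sets of coordinates is a standard example of bounded uniformity and indistinguishability; see O'Donnell & Zhao (2018) and Bogdanov et al. (2019) for these notions.

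**Exchanges and negative witnesses.** Improving a plan by exchanging two destinations is the classical two-point case of cyclical monotonicity (Villani, 2009). Johnson & Steinerberger (2023) state a version as a non-crossing lemma. Corollary 9 of the source paper shows that any nonorthogonal pair of source and target displacements rules out full-support optimality. Our fixed rectangle is a concrete case of that observation, checked from four costs. Ćustić & Klinz (2014) study the costs for which all feasible plans have equal value, which is the structure behind the source paper's rigidity theorem.

**Local defects and global gaps.** Luo & Yang (2026) bound the gap of the northwest-corner plan by a weighted sum of violations on adjacent rectangles. They also realize their extremal examples by squared Euclidean costs, as we do in Proposition 5. Jiang et al. (2026) give conditions under which a permutation with no improving swap is optimal. Theorem 4 concerns an arbitrary candidate and a single rectangle. Its proof combines two standard devices: gluing couplings along a common marginal (Villani, 2009), and the invariance of gaps under subtracting constants from columns, familiar from the Hungarian method (Kuhn, 1955). The source paper's proof also anchors its rectangles, at both a row and a column.

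## 6 DISCUSSION: WHAT THE DIRECT PROOF REMOVES

**Which steps disappear?** The source paper derives part 2 from its Theorem 8 or its Theorem 10. Theorem 8 is a three-way equivalence, proved with complementary slackness and a characterization of additively separable matrices. Even when trimmed to the implication needed, which avoids duality, that route has three steps:

1. Vanishing cross differences force $C_{ij}=\alpha_i+\beta_j$.
2. Such a cost gives all couplings the same value.
3. A suboptimal candidate therefore implies a nonzero cross difference, which can be oriented to improve it.

The route through Theorem 10 needs an optimal plan, a basis expansion, and an $\ell_1$ estimate. Both routes end by replaying the rectangle they have found. Our proof keeps only this last step.

**Is any generality lost?** The original proof shows four-edge refutability of suboptimal full-support plans for every cost, whereas the fixed rectangle is specific to parity. Theorem 4 recovers that wider conclusion from one identity and under a weaker support assumption.

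## 7 LIMITATIONS AND CONCLUSION

**Limitations.** The original proof is already elementary, and our simplification lies almost entirely in its negative half. The width bound remains specific to coordinate blocks. Proposition 5 establishes sharpness for uniform square instances, and we do not claim that (3) is optimal for every pair of marginals.

**Conclusion.** The $d$-versus-four separation follows from coordinate flips and one explicit exchange. For general costs, averaging over rectangles through a single row gives a four-edge witness with the optimal absolute constant.

## REPRODUCIBILITY STATEMENT

Appendix A contains all proofs. They are independent of one another and rely on no cited result or numerical computation.

## A PROOFS

### A.1 Proof of Theorem 3

*Part 1.* Let $\sigma_r$ negate coordinate $r$. It is a bijection $V^+\to V^-$ that moves each point at cost 4. Distinct vertices are at squared distance at least 4, so $P^*=4$. The one-block partition has value $P^*$ and thus certifies every optimal candidate at width $d$.

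In a partition of smaller width, each block $S$ omits some coordinate $r$. Then $P_S\circ\sigma_r=P_S$, so

$$(P_S)_\#\mu_d^-=(P_S\circ\sigma_r)_\#\mu_d^+=(P_S)_\#\mu_d^+.$$

Hence $L_{\mathcal P}=0$, which leaves a gap of $4>\varepsilon$. Therefore $w_\varepsilon^+=d$.

*Part 2.* Take the following $x,x'\in V^+$ and $y,y'\in V^-$, with all coordinates after the third equal to 1. The table lists their squared distances.

| | $y=(-1,1,1)$ | $y'=(-1,-1,-1)$ |
|---|:---:|:---:|
| $x=(1,1,1)$ | 4 | 12 |
| $x'=(1,-1,-1)$ | 12 | 4 |

By full support, $t=\min\{\widehat\gamma_{xy'},\widehat\gamma_{x'y}\}>0$. Subtract $t$ from these two entries and add $t$ to $\widehat\gamma_{xy}$ and $\widehat\gamma_{x'y'}$. This is a feasible replay of a four-cycle, and it lowers the cost by $16t$. A bipartite graph has no shorter cycle, so $\ell_0^-=4$. ∎

### A.2 Proof of Theorem 4

Let $\gamma^*$ be optimal. Draw $I$ with law $a$. Given $I=i$, draw $J$ and $J'$ independently with laws $\widehat\gamma_{i\cdot}/a_i$ and $\gamma^*_{i\cdot}/a_i$. Then $(I,J)$ has law $\widehat\gamma$ and $(I,J')$ has law $\gamma^*$. In particular, $J$ and $J'$ both have law $b$, so

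$$\mathbb E\,\chi_{IkJJ'}=\mathbb E\,[C_{IJ}-C_{IJ'}]+\mathbb E\,[C_{kJ'}-C_{kJ}]=\Delta+0.\tag{4}$$

The variable $\chi_{IkJJ'}$ vanishes on the event $I=k$, which has probability $a_k$. Since $\Delta>0$, we get $a_k<1$ and

$$\mathbb E\,[\chi_{IkJJ'}\mid I\ne k]=\frac{\Delta}{1-a_k}.$$

Some outcome $(i,j,\ell)$ of positive probability with $i\ne k$ therefore satisfies (3). Positive probability gives $\widehat\gamma_{ij}>0$, and $\chi_{ikj\ell}>0$ gives $j\ne\ell$.

If row $k$ has no zero entry, then $t=\min\{\widehat\gamma_{ij},\widehat\gamma_{k\ell}\}>0$. The replay with this mass is feasible and saves $t\chi_{ikj\ell}\ge t\Delta/(1-a_k)$. ∎

### A.3 Proof of Proposition 5

Index sources and targets by $\mathbb Z/N\mathbb Z$, with uniform weights. Let $C_{ij}\in\{0,\dots,N-1\}$ be the residue of $j-i$. Every cross difference (2) is divisible by $N$ and is at most $2N-2$. It is therefore at most $N$.

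The diagonal coupling costs 0, so $P^*=0$. The coupling $\gamma'$ that sends $i$ to $i-1$ costs $N-1$. For $0<\alpha<1$, the candidate $(1-\alpha)\gamma'+\alpha ab^\top$ has full support, and its gap tends to $N-1$ as $\alpha\to0$.

To realize this example in $\mathbb R^N$, let $x_i=e_i$ be the standard basis vectors and put $y_j=-\tfrac12\sum_iC_{ij}e_i$. Then

$$\|x_i-y_j\|^2=C_{ij}+1+\frac14\sum_{s=0}^{N-1}s^2.$$

Adding a constant to every cost changes neither gaps nor cross differences. ∎
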